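# Robust Policies for Multi-Period Decisions with Features: A Sharp Log-Log Threshold

Claude

*Autonomous unpublished manuscript*

Given $n$ sample paths of features and demands over $T$ periods, we seek a non-anticipative policy that minimizes the worst-case expected cost over an $\infty$-Wasserstein ball. Decisions are vectors, the data may be arbitrarily dependent over time, and the policy has no prescribed form. For convex costs, we show that one convex program of polynomial size yields a decision-tree policy whose worst-case cost at radius $\rho$ is at most the optimum over all policies at radius $\kappa\rho$. The factor is $\kappa=O(1+\log\min\{T,\log n\})$, whatever the dimensions of the features and decisions. We then prove that this order is best possible, already for piecewise linear costs. The lower bound is unconditional for policies with polynomially many values, and it holds for all polynomial-time algorithms under the Exponential Time Hypothesis. For Wasserstein balls of finite order, the corresponding approximation of the optimal value is NP-hard for every factor.

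*Key words:* Side information, Multistage optimization, Adjustable robust optimization, Finite adaptability, Hardness of approximation

## 1. Introduction

A retailer that observes features before ordering rarely orders one product once. It replenishes many products that share capacity, and each week brings new features and new sales. Its data form a collection of sample paths. Minimizing the empirical cost over all policies is useless here: the first observation usually identifies the path, so the empirical optimum knows the future. Wasserstein robustness addresses this defect by allowing nearby paths to be confused with each other. What remains is an optimization over all functions of the history.

For one product and one period, Zhang et al. (2024) solved such a problem exactly. They optimize on the observed features and then extend the solution by their Shapley policy. Their argument needs a scalar decision and the 1-Wasserstein distance, and they ask about other adjustable robust problems.

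With several periods, a new obstacle appears. A fresh path may resemble one sample early and another sample late, while orders already placed cannot be revised. The in-sample problem must therefore plan for hybrid paths, and there are $n^T$ of them. This leads to our question: *How closely can a small in-sample problem, followed by an extension, match the best non-anticipative robust policy, and can any efficient method do better?*

We answer it up to constant factors for the $\infty$-Wasserstein model of Bertsimas et al. (2023b). Loss is measured by the factor $\kappa$ by which the radius faced by the benchmark is inflated.

(I) For every $a>1$, an in-sample problem with at most $n^{a+1}$ scenarios achieves $\kappa=4\lceil\log_a\min\{T,\log_2 n\}\rceil+5$, with no additive error (Theorem 1). The scenarios depend only on the data and the radius.

(II) This trade-off has the optimal order. A policy with fewer than $n^a$ values cannot improve it (Theorem 2). Under the Exponential Time Hypothesis, neither can an algorithm whose running time has exponent $a$, even if it only has to output the first decision (Theorem 3). For unrestricted horizons, the polynomial-time threshold is thus $\Theta(\log\log n)$.

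(III) The order $\infty$ is essential. For finite orders, including the order 1 used by Zhang et al., no inflation factor makes the optimal value approximable in polynomial time unless P = NP (Proposition 4).

### 1.1. Related Literature

*On multistage Wasserstein robustness.* Bertsimas et al. (2023b) introduced the multistage sample robust model, and Bertsimas et al. (2023a) added side information. Both give convergence results for the unrestricted problem and compute with restricted policy classes. For two stages, overlapping affine rules are asymptotically optimal under suitable conditions (Bertsimas et al. 2022, Dai and Ho 2026). Sturt (2023) characterizes optimal Markovian stopping rules for box uncertainty sets like ours, and shows that finding them is NP-hard from three periods on. Gao et al. (2024) obtain optimal policies for nested-distance balls under stagewise independence. We know of no earlier polynomial-time method with a dimension-free guarantee against all policies for arbitrary sample paths, and of no earlier lower bound on the inflation it would need.

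*On finite adaptability.* Bertsimas et al. (2011) and Thomä et al. (2022) bound the cost ratio of piecewise constant or piecewise affine multistage policies in terms of the geometry of the uncertainty set. The difficulty here has a different source, namely the overlaps among $n$ uncertainty sets.

*On the techniques.* Lemma 1 adapts the ball-growing arguments of Awerbuch and Peleg (1990), Seymour (1995) and especially Indyk (2001), whose nearest-neighbor structure uses overlapping splits with a power potential. Andoni et al. (2008) proved a matching decision-tree lower bound for that search problem, which does not address policy optimization. Our hard instances use the symmetric-polynomial key distribution scheme of Blundo et al. (1998). Lemma 4 uses the sparsification of constraints by a basis of low-degree polynomials, as in Jansen and Pieterse (2019). Our contributions are the comparison with all non-anticipative policies and the lower bounds.

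Section 2 states the results and Section 3 proves them. Section 4 treats general costs, generalization and finite orders. The appendices contain the remaining proofs.

## 2. Model Setup and Main Results

### 2.1. Policy Optimization over Multiple Periods

A path is $\xi=(\xi_1,\dots,\xi_{T+1})\in\Xi=\prod_t\Xi_t$, where each $\Xi_t$ is a closed subset of a finite-dimensional normed space. Write $[n]=\{1,\dots,n\}$ and $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. In period $t$, the decision maker has seen $\xi_{[t]}$ and chooses a vector $y_t$. Then $\xi_{t+1}$ is revealed. The plan $y=(y_1,\dots,y_T)$ must lie in a nonempty compact set $\mathcal Y$, and the cost is

$$\Psi(y,\xi)=\sum_{t=1}^T\Psi_t(y_{[t]},\xi_{t+1}),\tag{1}$$

with each $\Psi_t$ continuous. A *policy* is a Borel map $f:\Xi\to\mathcal Y$ whose component $f_t$ depends only on $\xi_{[t]}$. Let $\mathcal F$ be the set of all policies.

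**Example 1 (Multi-period, multi-product newsvendor).** Let $\xi_{t+1}$ consist of the next features and the vector $Z_t$ of cumulative demands through period $t$. Let $Y_t=y_1+\dots+y_t$ be the cumulative orders. With backlogging,

$$\Psi_t=\sum_i\big[h_i(Y_{t,i}-Z_{t,i})_++b_i(Z_{t,i}-Y_{t,i})_+\big].$$

The set $\mathcal Y$ may impose capacities and budgets across products and periods.

An instance is *linear* if its data are rational and the following hold:

- The norms are sup norms and the $\Xi_t$ are boxes, possibly unbounded.
- The set $\mathcal Y$ is a polytope given by inequalities.
- Each $\Psi_t$ is the maximum of a list of affine functions.

We write $S$ for the bit length of a linear instance.

### 2.2. Distributionally Robust Formulation

Let $\widehat\xi^1,\dots,\widehat\xi^n\in\Xi$ be the samples, with $n\ge2$ and empirical distribution $\widehat{\mathbb P}$. We use the path metric $d(\xi,\xi')=\max_t\|\xi_t-\xi_t'\|$. For $\rho>0$, put

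$$\mathcal B_t^k(\rho)=\{\xi_t\in\Xi_t:\|\xi_t-\widehat\xi^k_t\|\le\rho\},\qquad U_k(\rho)=\prod_t\mathcal B^k_t(\rho).$$

The robust problem is

$$v(\rho):=\inf_{f\in\mathcal F}R_\rho(f),\qquad R_\rho(f):=\frac1n\sum_{k=1}^n\ \sup_{\xi\in U_k(\rho)}\Psi(f(\xi),\xi).\tag{P}$$

A distribution is within $\infty$-Wasserstein distance $\rho$ of $\widehat{\mathbb P}$ exactly when it equals $\frac1n\sum_k\mathbb P_k$ with $\mathbb P_k$ supported on $U_k(\rho)$. Hence $R_\rho(f)$ is the worst-case expected cost over that ball.

For $\kappa\ge1$, we call $f$ *$\kappa$-optimal* if $R_\rho(f)\le v(\kappa\rho)$. The case $\kappa=1$ is exact optimality.

### 2.3. Main Results

Our policies use a decision tree that reads the observations in chronological order. Each test asks whether the current observation lies in a given ball. After the tests of period $t$, the path is at a node $\nu_t(\xi)$ in a finite set $\mathcal N_t$. Each node $\nu$ carries a nonempty *cluster* $C_\nu\subseteq[n]$, and clusters may overlap.

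A *scenario* is a node $\nu\in\mathcal N_T$, and its ancestors are $\nu_1,\dots,\nu_T=\nu$. Given a decision $y_\nu$ at every node, scenario $\nu$ has the plan $y^\nu=(y_{\nu_1},\dots,y_{\nu_T})$. Put

$$H=\min\{T,\log_2n\},\qquad \overline\Psi{}^k_t(y_{[t]})=\max_{\zeta\in\mathcal B^k_{t+1}(\rho)}\Psi_t(y_{[t]},\zeta).$$

**Theorem 1.** *Let $a>1$ and $\kappa=4\lceil\log_aH\rceil+5$. From $\rho$ and the periodwise distances between samples, one can build in $Tn^{a+O(1)}$ operations a tree with $\sum_{\nu\in\mathcal N_T}|C_\nu|\le n^{a+1}$ and the following property. For any $\mathcal Y$ and any cost (1), carry out two steps.*

(I) *[In-sample problem] Find an optimal solution $(y^*_\nu)$ of*

$$\widehat v:=\min_{(y_\nu)}\Big\{\frac1n\sum_{k=1}^n\ \max_{\nu\in\mathcal N_T:\,k\in C_\nu}\ \sum_{t=1}^T\overline\Psi{}^k_t(y^\nu_{[t]})\ :\ y^\nu\in\mathcal Y\ \text{ for all }\nu\in\mathcal N_T\Big\}.\tag{2}$$

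(II) *[Extension] Set $f_t^*(\xi)=y^*_{\nu_t(\xi)}$.*

*Then $f^*\in\mathcal F$ and*

$$v(\rho)\le R_\rho(f^*)\le\widehat v\le v(\kappa\rho).$$

**Remark 1.** The inequalities need no convexity. If $\mathcal Y$ is convex and the costs are convex in $y$, then (2) is a convex program. For linear instances, and for Example 1 with sup norms, box supports and a polytope $\mathcal Y$, it is a linear program of polynomial size for each fixed $a$. For $n\ge3$ and an integer $j\ge1$, taking $a=(\log_2n)^{1/j}$ gives the constant factor $4j+5$ with $n^{1+(\log_2n)^{1/j}}$ scenarios.

The next two results show that these rates are sharp.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. For every $a\ge2$ and every integer $\kappa\ge1$, there is a linear instance with*

$$T\le\log_2n\le a^{c_0\kappa}$$

*on which every $\kappa$-optimal policy takes at least $n^a$ distinct values.*

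The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) states that, for some $\delta>0$, no deterministic algorithm decides 3-SAT on $m$ variables in time $O(2^{\delta m})$. We say that an algorithm *achieves factor $\kappa$* if it always returns the first-period decision of some $\kappa$-optimal policy, given the first observation. The form of that policy is unrestricted.

**Theorem 3.** *Assume ETH. There is a constant $\varepsilon>0$ such that the following hold on linear instances, for every $a\ge2$.*

(I) *No algorithm with running time $O(S^a)$ achieves factor $\max\{1,\varepsilon\log_a\log_2n\}$, even when $T\le\log_2n$.*

(II) *For each fixed horizon $T\ge a^{1/\varepsilon}$, no algorithm with running time $O(S^a)$ achieves factor $\varepsilon\log_aT$.*

(III) *For each fixed $\kappa\ge1$, no algorithm with running time $2^{O((\log S)^{1+\varepsilon/\kappa})}$ achieves factor $\kappa$.*

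*The same bounds hold for computing a number in $[v(\rho),v(\kappa\rho)]$, where $\kappa$ is the stated factor.*

## 3. Proof of Main Results

### 3.1. The Tree Policy and its Guarantee

Let $\ell=1+\lceil\log_aH\rceil$, so that $\kappa=4\ell+1$. The following lemma, proved in Appendix A, handles one period.

**Lemma 1 (Splitting).** *Fix $t$ and a nonempty $C\subseteq[n]$. There is a binary tree of ball tests on $\xi_t$ whose exits carry nonempty sets $C_1,C_2,\ldots\subseteq C$ with the following properties.*

(i) *[Covering] If $k\in C$, $\xi_t\in\mathcal B^k_t(\rho)$ and $\xi_t$ reaches exit $i$, then $k\in C_i$.*

(ii) *[Diameter] If $k,k'\in C_i$, then $\|\widehat\xi^k_t-\widehat\xi^{k'}_t\|\le4\ell\rho$.*

(iii) *[Size] $\sum_i|C_i|^a\le n^{1/T}|C|^a$.*

*Each test is found in $n^{O(1)}$ operations.*

*Proof of Theorem 1.* Start from the cluster $[n]$. For $t=1,\dots,T$, apply Lemma 1 to every current cluster and let $\mathcal N_t$ be the set of exits. By (iii), $\sum_{\nu\in\mathcal N_t}|C_\nu|^a\le n^{a+t/T}$. This gives the bounds on size and construction time.

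The map $f^*$ is Borel, non-anticipative and feasible on all of $\Xi$. If $\xi\in U_k(\rho)$ reaches scenario $\nu$, then $k\in C_\nu$ by (i). Its cost under $f^*$ is at most $\sum_t\overline\Psi{}^k_t$, evaluated at the plan of $\nu$. Hence $R_\rho(f^*)\le\widehat v$.

Now fix any $g\in\mathcal F$. We assign to each $\nu\in\mathcal N_t$ an observation $\zeta_\nu\in\Xi_t$ and the decision

$$y_\nu=g_t(\zeta_{\nu_1},\dots,\zeta_{\nu_t}),$$

by induction on $t$. For $t=1$, let $\zeta_\nu=\widehat\xi^k_1$ for any $k\in C_\nu$. For $t\ge2$, the decisions at the earlier ancestors are already fixed, and we choose

$$\zeta_\nu\in\arg\max\Big\{\Psi_{t-1}(y_{\nu_1},\dots,y_{\nu_{t-1}},\zeta):\ \zeta\in\bigcup_{k\in C_\nu}\mathcal B_t^k(\rho)\Big\}.$$

Take a scenario $\nu$ and $k\in C_\nu$. Let $\zeta'\in\mathcal B^k_{T+1}(\rho)$ attain $\overline\Psi{}^k_T(y^\nu)$, and put $\zeta=(\zeta_{\nu_1},\dots,\zeta_{\nu_T},\zeta')$. Then $g(\zeta)=y^\nu$, so $y^\nu\in\mathcal Y$.

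The index $k$ belongs to the cluster of every ancestor of $\nu$. Therefore (ii) gives $\zeta\in U_k((4\ell+1)\rho)$, and the choice of maximizers gives

$$\sum_t\overline\Psi{}^k_t(y^\nu_{[t]})\le\Psi(g(\zeta),\zeta)\le\sup_{\xi\in U_k(\kappa\rho)}\Psi(g(\xi),\xi).$$

Maximizing over $\nu$ and averaging over $k$ yields $\widehat v\le R_{\kappa\rho}(g)$. □

### 3.2. Instances that Require Many Scenarios

In the instances below, the decision maker must name, in each period, a sample close to the true one. Naming the sample nearest to the observation is safe even at a large radius. At radius 1, however, an adversary can force the names to spell out any secret of order $r\log n$ bits, where $r$ is as large as we like.

*Secrets and users.* Fix integers $r,s\ge2$, and put

$$D=(r-1)s,\qquad N=\binom{rs}{s},\qquad F=(2sN)^N.$$

Then $rs\le N\le(er)^s$. Over a field $\mathbb F$, let $V$ and $V'$ be the spaces of symmetric polynomials in $s$ and $s-1$ variables, respectively, with degree at most $D$ in each variable. Counting monomial symmetric polynomials gives

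$$\dim V=N,\qquad\dim V'=\binom{rs-1}{s-1}=N/r.$$

By symmetry, these polynomials can be evaluated on unordered sets of the appropriate size. All constants in $O(\cdot)$ below are absolute.

**Lemma 2 (General Position).** *In time $2^{N^{O(1)}}$ one can construct a field $\mathbb F$ of size $2^q>F^{sN}$, with $q\le N^{O(1)}$, and a set $A\subseteq\mathbb F$ of size $F$ with the following property. For all pairwise disjoint $s$-sets $E_1,\dots,E_N\subseteq A$, the map $\sigma\mapsto(\sigma(E_t))_{t\in[N]}$ is a bijection from $V$ to $\mathbb F^N$.*

Call the elements of $A$ *users*, and label them by the words of length $N$ over an alphabet of $2sN$ letters. Let $A_t(\alpha)$ be the set of users who share their first $t-1$ letters with $\alpha$. Fix an integer $M\ge1$. A *secret* is an element $\sigma\in V^M$.

*Samples.* There is one sample for each pair $k=(\alpha,\tau)\in A\times(V')^M$, so

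$$n=F\,2^{qNM/r}.\tag{3}$$

For an $s$-set $E\ni\alpha$, write $k(E)=\tau(E\setminus\{\alpha\})\in\mathbb F^M$. The *share* of a secret $\sigma$ held by $\alpha$ is the sample $k_\alpha=(\alpha,\sigma(\alpha,\cdot))$. It satisfies $k_\alpha(E)=\sigma(E)$.

A sequence of samples $u_1,\dots,u_N$ *reveals* $\sigma$ if there are pairwise disjoint $s$-sets $E_t\subseteq A$ such that $E_t$ contains the user of $u_t$ and $u_t(E_t)=\sigma(E_t)$ for all $t$. By Lemma 2, each choice of these sets determines exactly one secret. A sequence therefore reveals at most $F^{sN}$ secrets.

*Features.* For $t\in[N]$, join two distinct samples by an edge if both of the following hold:

- Their users share the first $t-1$ letters.
- The samples agree on every $s$-set in $A$ that contains both users.

Let $d_t$ be the graph distance, truncated at $s$. Two samples are *close at $t$* if their distance is less than $s$, and *far at $t$* otherwise. Take $\Xi_t=\mathbb R^n$ and $\widehat\xi^k_t=(2d_t(k,u))_{u\in[n]}$. Then

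$$\|\widehat\xi_t^k-\widehat\xi_t^u\|_\infty=2d_t(k,u).\tag{4}$$

The radius is $\rho=1$.

*Costs.* We give sample $k$ an affine cost $\Phi_k$, nonnegative on $\mathcal Y$, by using the last observation as a label. Set $\Psi_t=0$ in all periods but the last, and

$$\Xi_{T+1}=(-\infty,0]^n,\qquad\widehat\xi^k_{T+1}=-\Lambda(\mathbf 1-e_k),\qquad\Psi_T(y,z)=\max_j\{\Phi_j(y)+z_j\}.\tag{5}$$

Choose $\Lambda\ge s+\max_{j,\,y\in\mathcal Y}\Phi_j(y)$. Then $\Psi_T(y,z)\le\Phi_k(y)$ whenever $z$ is within distance $s$ of the label of $k$, with equality at that label. Policies do not see the label, so

$$R_{\rho'}(f)=\frac1n\sum_k\sup_{\xi\in U_k(\rho')}\Phi_k(f(\xi))\qquad\text{for }\rho'\le s.\tag{6}$$

**Lemma 3 (Forced Disclosure).**

(i) *If $\xi\in U_k(s-1)$ and $u$ minimizes $\|\xi_t-\widehat\xi^u_t\|_\infty$, then $u$ is close to $k$ at $t$.*

(ii) *Fix a secret $\sigma$ with shares $k_\alpha$. For each user $\alpha$, one can choose a path $\xi^\alpha\in U_{k_\alpha}(1)$ and, for each $t\in[N]$, a set of samples called "stale at $t$", such that:*

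- *(a) The observation $\xi^\alpha_t$ depends only on the first $t-1$ letters of $\alpha$.*
- *(b) For uniformly random $\alpha$, conditionally on its first $t-1$ letters, each sample is stale at $t$ with probability at most $1/(2N)$.*
- *(c) If each $u_t$ is close to $k_\alpha$ at $t$ and is not stale at $t$, then $u_1,\dots,u_N$ reveals $\sigma$.*

Lemmas 2 and 3 are proved in Appendix B.

*Proof of Theorem 2.* Take $s=\kappa+1$, $r=\lceil4a\rceil$, $M=1$ and $T=N$. Let each $y_t$ range over the probability vectors on $[n]$, and put

$$\Phi_k(y)=\sum_{t=1}^N\ \sum_{u\text{ far from }k\text{ at }t}y_t(u).\tag{7}$$

By Lemma 3(i), putting all mass on a nearest sample costs nothing at radius $\kappa$. Hence $v(\kappa)=0$. By (6), a $\kappa$-optimal policy $f$ has $\Phi_k(f(\xi))=0$ for every $k$ and every $\xi\in U_k(1)$.

Associate with a plan $y$ the sequence whose entry $u_t$ is the least index in the support of $y_t$. Fix a secret $\sigma$ and run $f$ on $\xi^\alpha$ for a uniformly random $\alpha$. Each $u_t$ is close to $k_\alpha$ at $t$, and by (a) it depends only on the first $t-1$ letters. By (b), with probability at least $1/2$ no $u_t$ is stale. By (c), some value of $f$ therefore reveals $\sigma$.

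There are $2^{qN}$ secrets, and each value reveals fewer than $2^q$ of them. So $f$ takes at least $2^{q(N-1)}\ge2^{qN/2}$ values. By (3), $n\le2^{2qN/r}$, so this number is at least $n^{r/4}\ge n^a$. Finally, $N\le\log_2n\le N^{O(1)}$ and $N\le(er)^s\le a^{O(\kappa)}$. □

### 3.3. From Many Scenarios to Computational Hardness

We now let the secret encode a truth assignment. The decision maker must certify that the samples named do not reveal a satisfying assignment. The certificate has to be short, and linear constraints must be able to check it even when decisions are fractional.

Let $\varphi$ be a 3-CNF formula on $m$ variables, without repeated clauses, and take $M=\lceil m/(qN)\rceil$. Identify $V$ with $\mathbb F_2^{qN}$ by an $\mathbb F_2$-linear map. After padding with unused variables, a secret is an assignment divided into $M$ blocks.

For $J\subseteq[M]$, let $u|_J$ be the sample $u$ with its blocks outside $J$ deleted. Put $Q=3(qN^3+1)^3$. A *record* is a tuple

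$$\gamma=(J,u_1|_J,\dots,u_N|_J),\qquad|J|\le Q.$$

A sample $u$ *matches $\gamma$ at $t$* if $u|_J=u_t|_J$. Records reveal elements of $V^J$ by the same definition as before. A record is a *refutation* if every element it reveals falsifies a clause whose variables all lie in the blocks $J$.

**Lemma 4 (Short Refutations).** *If $\varphi$ is unsatisfiable, then for any samples $u_1,\dots,u_N$ there is a set $J$ with $|J|\le Q$ such that $(J,u_1|_J,\dots,u_N|_J)$ is a refutation.*

**Proposition 1.** *There are absolute constants $\varepsilon_0\in(0,1)$ and $c_1$ with the following property. Given $\varphi$ and integers $r,s\ge2$ with $(er)^s\le m^{\varepsilon_0}$, one can construct in time $2^{c_1m/r}$ a linear instance with*

$$\rho=1,\qquad T\le(er)^s+1,\qquad m/r\le\log_2n\le m.$$

*Its first observation is constant, its first decision is a scalar $y_0\in[0,1]$, and the following hold.*

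(I) *If $\varphi$ is unsatisfiable, then $v(1)=v(s-1)=0$, and every $(s-1)$-optimal policy has $y_0=1$.*

(II) *If $\varphi$ is satisfiable, then $v(1)=v(s-1)=1/(4n)$, and every $(s-1)$-optimal policy has $y_0=0$.*

*Proof.* Use the samples of Section 3.2, preceded by a period 0 with a constant observation and decision $y_0$. In period $t\in[N]$, the decision is $y_t\in\mathbb R_+^n$. In period $N$, the decision maker also chooses nonnegative numbers $\mu(\gamma)$ and $\pi_t(u,\gamma)$ for all records $\gamma$, samples $u$ and $t\in[N]$. The polytope $\mathcal Y$ requires $\pi_t(u,\gamma)=0$ unless $u$ matches $\gamma$ at $t$, and

$$\sum_\gamma\mu(\gamma)=y_0,\qquad\sum_\gamma\pi_t(u,\gamma)=y_t(u),\qquad\sum_u\pi_t(u,\gamma)=\mu(\gamma).\tag{8}$$

Thus each $y_t$ has total mass $y_0$. The costs, implemented by (5), are

$$\Phi_k=\frac{1-y_0}{4n}+\sum_{t=1}^N\ \sum_{u\text{ far from }k\text{ at }t}y_t(u)+\sum_{\gamma\text{ not a refutation}}\mu(\gamma).$$

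*Unsatisfiable case.* Choose $y_0=1$, and let $y_t$ be the point mass at a nearest sample $u_t$, with ties broken by index. Let $\mu$ be the point mass at the first refutation $\gamma$ supplied by Lemma 4, and let $\pi_t$ be the point mass at $(u_t,\gamma)$. This is a policy, and by Lemma 3(i) its cost at radius $s-1$ is zero. Every policy costs at least $(1-y_0)/(4n)$, so (I) follows.

*Satisfiable case.* Let $\sigma$ satisfy $\varphi$, and run any policy $f$ on the path $\xi^\alpha$ of Lemma 3. Call a sample *bad at $t$* if it is far from $k_\alpha$ at $t$ or stale at $t$.

For each refutation $\gamma$, there is a period $t$ at which every sample matching $\gamma$ is bad. Otherwise, by (c), $\gamma$ would reveal $\sigma|_J$, which falsifies no clause. By (8),

$$\sum_{\gamma\text{ a refutation}}\mu(\gamma)\le\sum_\gamma\sum_t\sum_{u\text{ bad at }t}\pi_t(u,\gamma)=\sum_t\sum_{u\text{ bad at }t}y_t(u).$$

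Substituting this into the cost gives

$$\Phi_{k_\alpha}(f(\xi^\alpha))\ge\frac{1-y_0}{4n}+y_0-\sum_t\sum_{u\text{ stale at }t}y_t(u).$$

For uniformly random $\alpha$, properties (a) and (b) bound the expectation of the last double sum by $y_0/2$. Hence some sample has worst-case cost at least $(1-y_0)/(4n)+y_0/2$. Every other sample costs at least $(1-y_0)/(4n)$. By (6),

$$R_1(f)\ge\frac{1+y_0}{4n}.$$

The zero policy costs $1/(4n)$ at both radii, which proves (II).

*Size.* There are at most $(M+1)^Q(F2^{qNQ})^N\le2^{N^{O(1)}\log m}$ records. We decide whether a record is a refutation by trying at most $F^{sN}$ choices of the sets $E_t$, solving a linear system for each, and checking the clauses.

Since $r\le N\le m^{\varepsilon_0}$, a small enough absolute $\varepsilon_0$ makes each of the exponents $N^{O(1)}\log m$ at most $m/r$. By (3), it also gives $m/r\le\log_2n\le2m/r\le m$. The graphs, distances, constraints and costs can then be written down in time $2^{O(m/r)}$. □

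Theorem 3 follows by choosing $r$ and $s$. That calculation and the proof of Lemma 4 are in Appendix C.

## 4. Discussions

### 4.1. General Lipschitz Costs

In (1), an observation enters the cost only together with decisions that precede it. Some restriction of this kind is needed for a tree policy to have no additive error. For example, the cost $|y_1-\xi_1|$ vanishes under $y_1=\xi_1$, but no finite-valued policy makes it vanish on an interval. Without the restriction, the same tree gives the following bound.

**Proposition 2.** *Let $\Psi:\mathcal Y\times\Xi\to\mathbb R$ be continuous and $L$-Lipschitz in $\xi$. Replace the sum over $t$ in (2) by $\Psi(y^\nu,\widehat\xi^k)$. The resulting policy satisfies*

$$R_\rho(f^*)\le v(\kappa\rho)+(\kappa+1)L\rho.$$

This covers inventory models in which the per-period demands are perturbed instead of the cumulative ones.

### 4.2. Generalization Error Bound

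**Proposition 3.** *In the setting of Theorem 1, suppose $0\le\Psi\le1$. Let $\mathbb P$ be any distribution on $\Xi$ with a finite first moment. Let $g$ be any policy for which $\xi\mapsto\Psi(g(\xi),\xi)$ is $L$-Lipschitz. Then*

$$\mathbb E_{\mathbb P}\Psi(f^*(\xi),\xi)\le\mathbb E_{\mathbb P}\Psi(g(\xi),\xi)+(\kappa+1)L\rho+\frac{2\,\mathcal W_1(\mathbb P,\widehat{\mathbb P})}{\rho},$$

*where $\mathcal W_1$ is the 1-Wasserstein distance for the metric $d$.*

The same proof gives this bound with $\kappa=1$ for an exact solution of (P). Polynomial-time computation therefore affects only the bias term, and only by a factor $O(\log\log n)$.

### 4.3. Wasserstein Balls of Finite Order

Let $v_p(\rho)$ be the optimal value when the ball is defined by the $p$-Wasserstein distance for the same metric $d$. The adversary can now move a small mass over a long distance, so many length scales matter at once. This rules out any analogue of the polynomial-time bounds on the optimal value in Theorem 1, unless P = NP.

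**Proposition 4.** *Fix a rational $p\in[1,\infty)$. For every integer $\kappa\ge1$, it is NP-hard to compute a number in $[v_p(\rho),v_p(\kappa\rho)]$ for linear instances. The reduction runs in time polynomial in $\log\kappa$ and the size of the formula.*

Propositions 2–4 are proved in Appendix D.

## 5. Concluding Remarks

Solving an in-sample problem and extending its solution remains effective with vector decisions and many periods. In the worst case, and under ETH, no polynomial-time method improves the order of the resulting radius inflation.

The results have limits. The constants in the upper and lower bounds do not match. The metric takes a maximum over periods, and the feasible set is deterministic. The hard instances use high-dimensional sup-norm features and general polyhedral constraints, so better factors may be possible for Euclidean features or for particular inventory costs.

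## Appendix A: Proofs for Section 3.1

*Proof of Lemma 1.* For a working set $W\subseteq C$ and a center $u\in W$, let

$$W_j=\{k\in W:\|\widehat\xi^k_t-\widehat\xi^u_t\|\le2j\rho\}.$$

*Test $j$* asks whether $\|\xi_t-\widehat\xi_t^u\|\le(2j+1)\rho$. It passes $W_{j+1}$ to the yes branch and $W\setminus W_j$ to the no branch. By the triangle inequality, any $k\in W$ with $\xi_t\in\mathcal B^k_t(\rho)$ is passed to the branch that $\xi_t$ takes. So (i) holds for every tree of such tests started at $W=C$.

*Case 1: $H=\log_2n$.* If $W$ has diameter at most $4\ell\rho$, make it an exit. Otherwise, choose $u,u'\in W$ at distance greater than $4\ell\rho$, use $u$ as the center, and put $\beta_j=|W_j|/|W|$. Then $\beta_0\ge1/n$ and $1-\beta_{2\ell}\ge1/n$. We claim that some $j\in\{0,\dots,2\ell-1\}$ satisfies

$$\beta_{j+1}^a+(1-\beta_j)^a\le1.\tag{EC.1}$$

Suppose not. Since $x^a\le x$ on $[0,1]$, every such $j$ has $\beta_{j+1}^a>\beta_j$ and $(1-\beta_j)^a>1-\beta_{j+1}$. Iterating gives

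$$\beta_\ell^{\,a^\ell}>\beta_0\ge1/n,\qquad(1-\beta_\ell)^{a^\ell}>1-\beta_{2\ell}\ge1/n.$$

One of $\beta_\ell$ and $1-\beta_\ell$ is at most $1/2$. Hence $a^\ell<\log_2n$, contrary to the choice of $\ell$.

Apply a test satisfying (EC.1) and recurse on both branches. Each branch contains exactly one of $u$ and $u'$, so the recursion ends with nonempty exits. The sum of the $a$-th powers of the sizes never increases. This proves (ii) and (iii).

*Case 2: $H=T$.* Choose any center $u\in W$, and now put $\beta_j=|W_j|/|C|$. Some $j\in\{0,\dots,\ell-1\}$ satisfies

$$\beta_{j+1}^a\le n^{1/T}\beta_j.\tag{EC.2}$$

Otherwise $\beta_{\ell-1}<n^{-1/T}$ and $\beta_j<\beta_{j+1}^a$ for all $j<\ell$. This would give $\beta_0<n^{-a^{\ell-1}/T}\le1/n$, which is impossible.

Apply test $j$. Make $W_{j+1}$ an exit, noting that its diameter is at most $4\ell\rho$, and continue with $W\setminus W_j$. If that remainder is empty, omit the test and make $W=W_{j+1}$ the last exit. The removed sets $W_j$ partition $C$, so the corresponding numbers $\beta_j$ sum to 1. Summing (EC.2) gives (iii). □

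## Appendix B: Proofs for Section 3.2

*Proof of Lemma 2.* Let $q$ be the least integer with $2^q>F+DsNF^{sN}$. Since $s,D\le N$, we have $q\le N^{O(1)}$. The field can be constructed by exhaustive search.

Let $\phi_1,\dots,\phi_N$ be the monomial symmetric basis of $V$, and consider

$$\Delta=\det\big(\phi_i(X_{t,1},\dots,X_{t,s})\big)_{t,i\in[N]}.$$

Distinct $\phi_i$ have no monomial in common, and distinct rows use disjoint variables. The terms of the determinant therefore cannot cancel. So $\Delta$ is a nonzero polynomial in $sN$ variables, with degree at most $D$ in each.

Call $A\subseteq\mathbb F$ *good* if substituting distinct elements of $A$ for any subset of the variables leaves a nonzero polynomial. The empty set is good. Suppose $A$ is good and $|A|<F$. There are at most $F^{sN}$ partial substitutions from $A$. For each of them and each remaining variable, at most $D$ values of that variable make the polynomial vanish identically. By the choice of $q$, some element outside $A$ avoids all these values, and adding it keeps $A$ good.

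We thus reach a good set of size $F$. Full substitutions give the required bijections. The polynomial $\Delta$ has at most $(D+1)^{sN}$ monomials, so all checks take time $2^{N^{O(1)}}$. □

*Proof of Lemma 3.* (i) Both $\widehat\xi^k_t$ and $\widehat\xi^u_t$ are within $s-1$ of $\xi_t$. By (4), $d_t(k,u)\le s-1$.

(ii) The shares $k_\beta$ with $\beta\in A_t(\alpha)$ are pairwise adjacent at $t$. Their features therefore have sup-norm diameter at most 2. Let $\xi_t^\alpha$ be the center of their bounding box, which is within distance 1 of each of them. Complete the path with the label of $k_\alpha$. Then $\xi^\alpha\in U_{k_\alpha}(1)$, and (a) holds.

For a sample $u$, consider the $s$-sets $E\subseteq A_t(\alpha)$ that contain the user of $u$ and satisfy $u(E)=\sigma(E)$. If there are any, let $E_t(u)$ be the first in a fixed order. This choice depends on $\alpha$ only through its first $t-1$ letters. Declare $u$ stale at $t$ if $E_t(u)$ exists and meets $A_{t+1}(\alpha)$.

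For $u$ to be stale, letter $t$ of $\alpha$ must equal letter $t$ of one of $s$ specified users. The conditional probability of this is at most $s/(2sN)$, which proves (b).

Suppose $u$ is close to $k_\alpha$ at $t$. They are joined by a graph path with at most $s$ vertices, all of whose users lie in $A_t(\alpha)$. Since $|A_t(\alpha)|\ge2sN$, these users are contained in an $s$-set $E\subseteq A_t(\alpha)$. Consecutive vertices agree on $E$, so $u(E)=k_\alpha(E)=\sigma(E)$. Hence $E_t(u)$ exists.

Under the hypotheses of (c), it follows that $E_t(u_t)\subseteq A_t(\alpha)\setminus A_{t+1}(\alpha)$ for every $t$. These sets are pairwise disjoint, so the sequence reveals $\sigma$. □

## Appendix C: Proofs for Section 3.3

*Proof of Lemma 4.* Write $u_t=(\alpha_t,\tau_t)$. In the monomial symmetric bases, $\tau_t$ is an $(N/r)\times M$ matrix over $\mathbb F$, and a secret is an $N\times M$ matrix. Let $W\subseteq\mathbb F^M$ be the span of the rows of all the $\tau_t$. Its dimension is at most $N^2$.

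Every evaluation $u_t(E_t)$ lies in $W$. By Lemma 2, each row of a revealed secret is a linear combination of such evaluations. So all revealed secrets lie in the space $W^N$, whose dimension over $\mathbb F_2$ is at most $qN^3$.

The indicator that a clause is falsified is a polynomial of degree at most 3 over $\mathbb F_2$. Restricted to $W^N$, these indicators span a space of functions of dimension at most $(qN^3+1)^3$. Select clauses whose indicators form a basis of that space. A point of $W^N$ that satisfies the selected clauses would satisfy every clause. Since $\varphi$ is unsatisfiable, every point of $W^N$ falsifies a selected clause.

Let $J$ be the set of blocks met by the selected clauses, so $|J|\le Q$. Suppose the resulting record reveals $\sigma'\in V^J$ through sets $E_1,\dots,E_N$. Through the same sets, the full sequence reveals some $\sigma\in W^N$. Uniqueness in Lemma 2 gives $\sigma'=\sigma|_J$. Thus $\sigma'$ falsifies a selected clause. □

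*Proof of Theorem 3.* A $\kappa$-optimal policy is $(s-1)$-optimal whenever $\kappa\le s-1$. On the instances of Proposition 1, its first decision therefore determines whether $\varphi$ is satisfiable. So does any number in $[v(1),v(\kappa)]$. It suffices to treat large $m$.

Let $\delta$ be the constant in ETH, and take $r=\max\{2,\lceil2c_1a/\delta\rceil\}$. Constructing the instance and running an $O(S^a)$ algorithm then takes time $O(2^{\delta m/2})$. There is a constant $c_2\ge1$, depending only on $\delta$, such that $\ln(er)\le c_2\ln a$ for all $a\ge2$. Put $\varepsilon=\varepsilon_0/(12c_2)$.

For $h\ge a^{6c_2}$, the integer $s=\lfloor\ln h/\ln(er)\rfloor$ satisfies

$$(er)^s\le h,\qquad s-1\ge\frac{\log_ah}{c_2}-2\ge\frac{2\log_ah}{3c_2}\ge4.\tag{EC.3}$$

(I) Take $h=m^{\varepsilon_0}$. Since $\log_2n\le m$, (EC.3) gives $s-1\ge\max\{1,\varepsilon\log_a\log_2n\}$. Also $T\le m^{\varepsilon_0}+1\le m/r\le\log_2n$ for large $m$. The assumed algorithm would contradict ETH.

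(II) Take $h=T-1\ge\sqrt T\ge a^{6c_2}$. Then (EC.3) gives $s-1\ge\varepsilon\log_aT$. For large $m$, Proposition 1 applies and produces at most $T$ periods. Insert periods with constant observations and trivial decisions after the first period to obtain exactly $T$. Again ETH is contradicted.

(III) Here take $s=\lceil\kappa\rceil+1\le3\kappa$ and $r=\lfloor m^{\varepsilon_0/s}/e\rfloor$. The construction takes time $2^{o(m)}$, and $\log S=O(m^{1-\varepsilon_0/s})$. Since $\varepsilon/\kappa\le\varepsilon_0/s$,

$$(\log S)^{1+\varepsilon/\kappa}=O\big(m^{1-(\varepsilon_0/s)^2}\big)=o(m).$$

The assumed algorithm would decide 3-SAT in time $2^{o(m)}$. □

## Appendix D: Proofs for Section 4

*Proof of Proposition 2.* Let $\widetilde v$ be the value of the modified in-sample problem. The covering property and the Lipschitz bound give $R_\rho(f^*)\le\widetilde v+L\rho$.

Given $g\in\mathcal F$ and $\nu\in\mathcal N_t$, let $\zeta_\nu$ be the period-$t$ observation of any member of $C_\nu$, and set $y_\nu=g_t(\zeta_{\nu_1},\dots,\zeta_{\nu_t})$. For a scenario $\nu$ and $k\in C_\nu$, the path $\zeta=(\zeta_{\nu_1},\dots,\zeta_{\nu_T},\widehat\xi^k_{T+1})$ lies in $U_k(\kappa\rho)$ and has $g(\zeta)=y^\nu$. Hence

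$$\Psi(y^\nu,\widehat\xi^k)\le\Psi(g(\zeta),\zeta)+\kappa L\rho.$$

It follows that $\widetilde v\le R_{\kappa\rho}(g)+\kappa L\rho$. □

*Proof of Proposition 3.* Couple $\xi\sim\mathbb P$ with a uniform index $k$ so that $\mathbb E\,d(\xi,\widehat\xi^k)=\mathcal W_1(\mathbb P,\widehat{\mathbb P})$. The event $d(\xi,\widehat\xi^k)>\rho$ has probability at most $\eta=\mathcal W_1(\mathbb P,\widehat{\mathbb P})/\rho$. Outside this event, $\xi\in U_k(\rho)$, and all of $U_k(\kappa\rho)$ is within $(\kappa+1)\rho$ of $\xi$. Since $0\le\Psi\le1$,

$$\mathbb E_{\mathbb P}\Psi(f^*(\xi),\xi)\le R_\rho(f^*)+\eta,\qquad R_{\kappa\rho}(g)\le\mathbb E_{\mathbb P}\Psi(g(\xi),\xi)+(\kappa+1)L\rho+\eta.$$

Theorem 1 gives $R_\rho(f^*)\le R_{\kappa\rho}(g)$, which completes the proof. □

*Proof of Proposition 4.* Let $\varphi$ be a 3-CNF formula on $m$ variables, with at least one clause and no tautological clause. Encode truth values by $\pm1$. Take $T=m$, with a scalar decision $y_t$ in each period.

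The last decision also includes a probability vector $(\lambda_j)$ indexed by the clauses, and vectors $w^j\in\mathbb R^m$. The constraints are

$$(y_1,\dots,y_m)=\sum_jw^j,\qquad\|w^j\|_\infty\le\lambda_j,$$

together with $w^j_t=-\epsilon\lambda_j$ whenever clause $j$ contains variable $t$ with sign $\epsilon$. Every sign vector that falsifies a clause is feasible. If $\sigma$ satisfies $\varphi$, then $\sum_t(\lambda_j-\sigma_tw_t^j)\ge2\lambda_j$ for each $j$. Every feasible plan then satisfies

$$\sum_t(1-\sigma_ty_t)\ge2.\tag{EC.4}$$

Write $p=p_1/p_2$ with positive integers $p_1,p_2$, and set $K=(2m\kappa)^{p_2}$, so that $K^p$ is an integer. There are $n=2m$ samples $(i,\epsilon)\in[m]\times\{\pm1\}$. Their real-valued features and their costs are

$$\widehat\xi^{(i,\epsilon)}_t=\epsilon K^i\,\mathbf 1\{t=i\},\qquad\Phi_{(i,\epsilon)}(y)=K^{ip}(1-\epsilon y_i).$$

Use the labels (5) with $\Lambda=2K^{mp}+1$, and take $\rho=1/n$. The instance has size polynomial in the size of $\varphi$ and in $\log\kappa$.

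*Unsatisfiable case.* Let $y_t=1$ if $\xi_t\ge0$ and $y_t=-1$ otherwise, and complete the plan using the first falsified clause. Consider a path at distance $x$ from sample $k=(i,\epsilon)$, with last observation $z$. The cost $\Phi_k$ vanishes unless $x\ge K^i$, so $\Phi_k+z_k\le2x^p$. For $j\ne k$, we have $\Phi_j+z_j\le x-1\le x^p$. Therefore $v_p(\kappa\rho)\le2(\kappa\rho)^p$.

*Satisfiable case.* Let $\sigma$ satisfy $\varphi$, and run any policy on the features $(\sigma_tK^t)_{t\in[m]}$. By (EC.4), some $i$ has $1-\sigma_iy_i\ge2/m$. Consider the path that follows these features through period $i$ and follows sample $(i,\sigma_i)$ afterwards. It produces the same $y_i$, and it lies within distance $K^{i-1}$ of that sample.

Move mass $(\rho/K^{i-1})^p\le1/n$ from the sample to this path. The resulting distribution lies in the ball of radius $\rho$. The unmoved mass has nonnegative cost, so

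$$v_p(\rho)\ge\Big(\frac{\rho}{K^{i-1}}\Big)^p\,\frac{2K^{ip}}m=\frac{2(K\rho)^p}{m}\ge4(\kappa\rho)^p.$$

Comparing any number in $[v_p(\rho),v_p(\kappa\rho)]$ with $3(\kappa\rho)^p$ therefore decides whether $\varphi$ is satisfiable. □
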